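# Big Trees in Pure Type Systems: a Transfer Theorem and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "big tree" theorem says that one cannot go on forever reducing a term, taking subterms and taking inferred types. Guidi's "very big tree" theorem for the system λδ also allows type steps inside terms and environments. Its proof relies on the simply typed skeleton of λδ.

We ask whether these theorems follow from strong normalization in a pure type system. We prove that both do for every functional system whose recursive components are logical. This is a condition on the product rules alone. It holds, for instance, when every sort $s$ that contains products has the rule $(s,s,s)$, so the result covers the Calculus of Constructions with an infinite non-cumulative hierarchy of universes. We also prove that the condition cannot be dropped: there is a strongly normalizing functional system with five sorts in which a legal term has an infinite big tree.

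## 1 Introduction

The big tree of a typed term collects what can be reached from it by three kinds of moves: reducing, taking a subterm, and taking the inferred type. De Vrijer [dV75] proved that these trees have no infinite branch in his calculus λλ. Guidi [Gui14, Gui19] proved more for λδ, where a variable may be replaced by its declared type at any position. He derives subject reduction from the resulting induction principle and expects it to be useful in other systems. His proof assigns simple types to valid terms, and he leaves the addition of universes to future work.

Pure type systems [Bar92] are the standard setting for universes, and we ask whether their big trees are well founded as soon as their terms normalize. There are two obstacles.

First, a type step inside a term destroys typing, so the normalization hypothesis does not apply to the result.

Second, convertible types have different big trees. The types $\Pi y{:}A.\,B$ and $\Pi y{:}A.\,(\lambda z{:}B.B)(u\,y)$ are convertible, but if $x$ is declared with the second, then the big tree of $x\,a$ contains $u\,a$. A type can thus hide a program, polymorphism can carry that program elsewhere, and typing keeps no record of it.

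Our main results are the following. The condition in the first is Definition 5.

**Theorem A.** *Let $\lambda S$ be a functional pure type system all of whose recursive components are logical. Then strong normalization, the big tree theorem and the very big tree theorem are equivalent for $\lambda S$.*

**Theorem B.** *There is a functional pure type system with five sorts that is strongly normalizing and violates the big tree theorem.*

In the system of Theorem B the logic has negation and quantifiers but no binary connective, and this keeps it clear of Girard's paradox. Type steps supply the missing conjunction.

Dowek, Huet and Werner [DHW93] proved well-foundedness, in the λ-cube, of an order on normal terms that passes to subterms and to *normal forms* of types. Barthe, Hatcliff and Sørensen [BHS01] developed an induction principle of this kind for a class of pure type systems. Normalizing a type erases the program hidden in the example above.

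The closest work in method is the recent proof that weak normalization implies strong normalization in every pure type system [OAI26]. By that theorem, weak normalization may be added to the equivalences of Theorem A. We follow its strategy in four respects: a signed graph, an induction over its components, tables indexed by stacks and built partly in finite stages, and the exclusion of a graph configuration by a paradox. We prove what we need of these and claim no novelty for them. The new ingredients are a typing of ill-typed terms by approximation, an interpretation in which each type inhabits its own reducibility candidate, and the counterexample.

Section 2 contains the definitions, Section 3 the proofs, and Section 4 the remaining questions. The symbol ∎ closes definitions and proofs.

## 2 Definitions

### 2.1 Language

A pure type system $\lambda S$ is given by sorts, axioms $s:s'$ and rules $(s_1,s_2,s_3)$, with the typing rules and β-conversion of [Bar92]. All our systems are *functional*: $s$ determines $s'$, and $s_1,s_2$ determine $s_3$. We freely use confluence, thinning, substitution, generation, context conversion, subject reduction and uniqueness of types [Bar92].

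A term is *legal* in $\Gamma$ if it is the subject or the type of a derivable judgment. A *type* is a term that has a sort as its type. The *class* of a term is the sort of its type, if there is one. A normal legal term is a sort, a product, an abstraction, or *neutral*, that is, of the form $xR_1\dots R_k$. The system is strongly normalizing (SN) if all its legal terms are.

A *closure* is a well-scoped pair $\langle\Gamma,M\rangle$. The letter $\mathsf Q$ stands for $\lambda$ or $\Pi$.

### 2.2 Big Trees and Very Big Trees

**Definition 1 (inferred type).** The inferred type $\tau(M)$ of a typable sort or product is its sort, and that of a variable is its declared type. Moreover $\tau(\lambda x{:}A.M)=\Pi x{:}A.\tau(M)$, and $\tau(MN)=B[N/x]$, where $\Pi x{:}A.B$ is the weak head normal form of $\tau(M)$. ∎

**Definition 2 (big trees).** From $\langle\Gamma,M\rangle$ there are three kinds of steps.

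- An *r-step* β-reduces $M$.
- An *s-step* passes to an immediate subterm, extending $\Gamma$ when it crosses a binder.
- A *t-step* passes to $\tau(M)$, provided that $M$ is not a sort.

The system satisfies the *big tree theorem* if no legal closure starts an infinite sequence of these steps. ∎

**Definition 3 (extended reduction).** Add type annotations $\mathsf c_AM$ to the terms. The relation $\rightsquigarrow$ applies the following rules at any position, with no typing condition:

$$(\mathsf Qx{:}A.M)N\rightsquigarrow M[\mathsf c_AN/x],\qquad \mathsf c_AM\rightsquigarrow M,\qquad \mathsf c_AM\rightsquigarrow A,$$

$$x\rightsquigarrow A,\qquad \lambda x{:}A.M\rightsquigarrow\Pi x{:}A.M,\qquad \Pi x{:}A.B\rightsquigarrow s .$$

In the fourth rule, $x{:}A$ is declared in the context or by an enclosing binder. ∎

**Definition 4 (very big trees).** A variable is *referred* by $\langle\Gamma,M\rangle$ if it is free in $M$ or in the declared type of a referred variable. A *proper step* is an s-step, a $\rightsquigarrow$-step in $M$, or a $\rightsquigarrow$-step in the declared type of a referred variable. A *q-step* changes, adds or removes declarations that are not referred, or replaces sorts by other sorts.

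The system satisfies the *very big tree theorem* if no sequence of these steps from a legal closure contains infinitely many proper steps. ∎

This adapts the $qrst$-reduction of [Gui14] to two binders. Substitution replaces abbreviations, and sorts are treated as irrelevant, as in [Gui19].

### 2.3 The Graph of Sorts

A sort is *inhabited* if it is the sort of some type. From now on we consider only inhabited sorts and the rules among them.

**Definition 5 (components).** The graph $G$ has the sorts as vertices. Each rule $(s_1,s_2,s_3)$ gives a *negative* edge $s_1\to s_3$ and a *positive* edge $s_2\to s_3$. Paths may be empty and may repeat vertices. The *parity* of a path is that of its number of negative edges.

A *component* is a strongly connected component. It is *recursive* if it contains a negative edge. It is *logical* if it contains an odd closed path and all three sorts of some rule. ∎

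A component containing a sort $s$ with the rule $(s,s,s)$ is logical.

**Definition 6 (dangerous components).** Let $X$ be a set of sorts.

- $D(X)$ consists of the sorts reachable along positive edges from some $s'$ with $s:s'$ and $s\in X$.
- $Q(X)$ consists of the $s_1\in D(X)$ that have a rule $(s_1,s_2,s_3)$ with $s_2,s_3\in X$.
- $G_X$ has the vertices $D(X)$, and those edges between them that come from rules with $s_2\in D(X)$.

A component $C$ of $G$ is *dangerous* if $G_C$ has a component $E$ such that $E$ contains a negative edge, $Q(E)\neq\emptyset$, and $G_C$ has paths of both parities from $E$ to $Q(C)$. ∎

Following the classes of the partial applications of a variable gives:

> (H) If $xR_1\dots R_k$ is a type whose sort is in $X$, then the class of $x$ is in $D(X)$.

### 2.4 Realizers

**Definition 7 (realizers).** Realizers are the untyped terms

$$t,u,a,b::=x\mid\bullet\mid t\,u\mid[x{:}a]b\mid t\oplus u .$$

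They reduce at any position by $([x{:}a]b)u\to b[u/x]$, $t\oplus u\to t$ and $t\oplus u\to u$. A *weak head step* contracts the redex $r$ in $r\,u_1\dots u_k$.

Let $\Lambda$ be the set of closed realizers, and let $L\subseteq\Lambda$. We write $t\models L$ if every abstraction $[x{:}a]b$ reachable from $t$ by weak head steps is in $L$. We write $t\Vdash L$ if, in addition, $t$ is SN. ∎

**Definition 8 (unfolding).** The realizer $\lfloor M\rfloor_\Gamma$ is defined by the following clauses, where $x{:}A$ is in $\Gamma$ in the second:

$$\lfloor s\rfloor=\bullet,\qquad\lfloor x\rfloor=\lfloor A\rfloor\oplus x,\qquad\lfloor MN\rfloor=\lfloor M\rfloor\lfloor N\rfloor,\qquad\lfloor\mathsf c_AM\rfloor=\lfloor A\rfloor\oplus\lfloor M\rfloor,$$

$$\lfloor\Pi x{:}A.B\rfloor=([x{:}\lfloor A\rfloor]\lfloor B\rfloor_{\Gamma,x:A})\oplus\bullet,\qquad\lfloor\lambda x{:}A.M\rfloor=\lfloor\Pi x{:}A.M\rfloor\oplus\bullet .\quad ∎$$

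### 2.5 Approximation and Marks

In Sections 2.5 and 2.6 the system is SN and has finitely many sorts, and contexts are normal. We write $M\cdot N$, $M\{N/x\}$ and $M\gamma$ for the normal forms of an application, of a substitution instance, and of a simultaneous substitution instance.

We fix an infinite context $\Omega$, with legal finite prefixes, that declares a variable of every normal type over $\Omega$. A judgment over $\Omega$ is a judgment over some prefix.

**Definition 9 (approximation).** For $M$ normal and legal in $\Gamma$, the relation $\Gamma\vdash t\lhd M$ is generated by these rules.

- (atom) $\bullet\lhd M$ and $x\lhd x$.
- (choice) If $t\lhd M$ and $u\lhd M$, then $t\oplus u\lhd M$.
- (appl) If $t\lhd M$, $u\lhd N$ and $MN$ is legal, then $tu\lhd M\cdot N$.
- (bind) If $a\lhd A$, $\ \Gamma,x{:}A\vdash b\lhd P$ and $\mathsf Qx{:}A.P$ is legal, then $[x{:}a]b\lhd\mathsf Qx{:}A.P$.
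- (type) If $t\lhd T$ and $T$ is the normal type of $M$, then $t\lhd M$. ∎

Marking terms with their types goes back to [dV75, DHW93]. We mark only arguments, because such marks can be encoded without any new product rule.

**Definition 10 (marked terms).** Marked terms have applications $M@_AN$, where the mark $A$ is itself a marked term. *Erasure* removes the marks. The *expansion* replaces each $M@_AN$ by $(\lambda x{:}A.Mx)N$, with $x$ fresh. A marked term is legal if its expansion is.

Marked reduction contracts $(\lambda x{:}A.P)@_BN$ to $P[N/x]$ at any position. The relation $\succ$ is the transitive closure of marked reduction and passage to a proper subterm. ∎

By Theorem 3, each normal legal $M$ has a unique normal legal marking $M^\sharp$.

### 2.6 Tests and Values

Assume here that no recursive component is dangerous. Theorem 4 justifies the definitions of this section.

**Definition 11 (stage).** Fix a component $C_0$. A sort is *low* if it is outside $C_0$ and has a path to $C_0$. Put $C=C_0$ if $C_0$ is recursive, and $C=\emptyset$ otherwise. Put $D=D(C)$. A sort is *active* if it is low or in $C$.

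A sort is *visible* if it has a path to $Q(C)$ in $G_C$. It is then *even*, *odd* or *mixed*, according to whether such paths are all even, all odd, or of both parities. ∎

Visible sorts are active. The definition of $G_C$ gives:

> (V) Let $(s_1,s_2,s_3)$ be a rule with $s_2\in D$ and $s_3$ visible. Then $s_2$ has every parity that $s_3$ has. Either $s_1\notin D$, or $s_1$ has the opposite of every parity that $s_3$ has.

An *input* is a triple $(N,v,L)$, where $N$ is normal over $\Omega$, $v$ is a value, and $L\subseteq\Lambda$. A *value* is a function from certain finite sequences of inputs to subsets of $\Lambda$. By convention it returns $\Lambda$ outside its domain.

**Definition 12 (tests and values).** For $A$ normal over $\Omega$, the sets $\mathrm{Test}(A)$ are generated by two rules.

- The empty sequence $\epsilon$ is in $\mathrm{Test}(c)$ for each sort $c\in C$.
- $(N,v,L)\pi\in\mathrm{Test}(\Pi y{:}A_1.A_2)$ if the sort of $A_2$ is in $D$, $N:A_1$, $v\in V(A_1)$, and $\pi\in\mathrm{Test}(A_2\{N/y\})$.

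The set $V(A)$ depends on the sort of $A$:

| sort of $A$ | $V(A)$ |
|---|---|
| invisible, or none | the empty function alone |
| mixed | all functions from $\mathrm{Test}(A)$ to subsets of $\Lambda$ |
| even | $V^+$ |
| odd | $V^-$ |

Let $W$ collect the values of the first two rows. For a set $X$, let $F(X)$ be the set of all functions, into subsets of $\Lambda$, on the sequences of inputs whose values lie in the disjoint union $W\sqcup X$. The contravariant operation $F$ turns injections into surjections and conversely. So $X_0=\emptyset$ and $X_{n+1}=F(F(X_n))$ define an increasing chain. Put $V^-=\bigcup_nX_n$ and $V^+=F(V^-)$. We regard $W$, $V^+$ and $V^-$ as disjoint. ∎

For $v,v'\in V^+$, write $v\approx_nv'$ if they have the same restriction in $F(X_n)$. Composition with this restriction identifies $X_{n+1}$ with the functions in $F(V^+)$ that do not distinguish $\approx_n$-related values. These identifications are compatible with the chain, so $V^-\subseteq F(V^+)$.

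**Definition 13 (fitting).** Let $N:A$ and $v\in V(A)$. A closed realizer $t$ *fits* $(N,v)$ if $t\lhd N$ and

$$t\,u_1\dots u_k\models v(\pi)$$

whenever $\pi=(N_1,v_1,L_1)\dots(N_k,v_k,L_k)\in\mathrm{Test}(A)$, each $u_i\Vdash L_i$, and each $u_i$ fits $(N_i,v_i)$. We say that such $u_1,\dots,u_k$ *match* $\pi$. ∎

When $N$ is a type and $k=0$, fitting says that the type, run as a program, belongs to the candidate assigned to it. The sets $L_i$ tell a type operator what it may assume about its arguments.

**Definition 14 (interpretation).** An *assignment* $\rho=(\gamma,\nu)$ for $\Gamma$ gives each $x{:}A$ a normal term $\gamma(x):A\gamma$ over $\Omega$ and a value $\nu(x)\in V(A\gamma)$. For $M$ normal and legal in $\Gamma$, and any sequence $\pi$ of inputs, we define $e(M)_\rho(\pi)\subseteq\Lambda$ using three abbreviations.

- $[\![T]\!]_\rho=e(T)_\rho(\epsilon)$ if $T$ has its sort in $C$, and $[\![T]\!]_\rho=\Lambda$ otherwise.
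- If $R$ has normal type $T$, then $|R|_\rho\in V(T\gamma)$ is the value that agrees with $e(R)_\rho$ on the tests of $T\gamma$ in its domain and returns $\Lambda$ elsewhere.
- For such $R$, $\ \mathrm{in}_\rho(R)=(R\gamma,|R|_\rho,[\![T]\!]_\rho)$.

The clauses are as follows, and all other cases give $\Lambda$.

1. $e(xR_1\dots R_k)_\rho(\pi)=\nu(x)(\mathrm{in}_\rho(R_1)\dots\mathrm{in}_\rho(R_k)\,\pi)$.
2. $e(\lambda x{:}A.P)_\rho((N,v,L)\pi)=e(P)_{\rho,x\mapsto(N,v)}(\pi)$, if $N:A\gamma$, $v\in V(A\gamma)$ and $L=[\![A]\!]_\rho$.
3. If $\Pi x{:}A.B$ has its sort in $C$, then $e(\Pi x{:}A.B)_\rho(\epsilon)$ consists of the closed abstractions $[x{:}a]b$ such that $b[u/x]\Vdash[\![B]\!]_{\rho,x\mapsto(N,v)}$ for all $N:A\gamma$, all $v\in V(A\gamma)$, and all $u\Vdash[\![A]\!]_\rho$ that fit $(N,v)$. ∎

**Definition 15 (valuation).** A *valuation* $(\rho,\sigma)$ adds to an assignment a closed realizer $\sigma(x)$ for each $x{:}A$. We require that $\sigma(x)\Vdash[\![A]\!]_\rho$, that $\sigma(x)$ fits $(\gamma(x),\nu(x))$, and that $\sigma(x)=\bullet$ unless the class of $x$ is active. ∎

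The realizer $\bullet$ meets all these requirements. So every valuation extends to a new variable *inertly*, using $\bullet$, a variable of $\Omega$ and any value.

### 2.7 The System λN

**Definition 16 (λN).** The sorts are $*,\square,\triangle,o,o'$. The axioms are $*:\square$, $\ \square:\triangle$ and $o:o'$. The rules are

$$(\square,\square,\square),\quad(\triangle,\square,\square),\quad(\square,*,*),\quad(*,o,*),\quad(o,o',o').\quad ∎$$

The first three rules, together with $(*,*,*)$, are those of the inconsistent system $\lambda U^-$. In λN implication is replaced by negation into a separate sort $o$. The component $\{*\}$ is recursive and dangerous, but not logical.

## 3 Propositions

We prove the positive result in Sections 3.1 to 3.5 and the counterexample in Section 3.6.

### 3.1 Results on Realizers

**Theorem 1 (realizers and unfolding).**

1. *(head expansion)* If the proper subterms and the one-step weak head reducts of $t$ are SN, then $t$ is SN.
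2. *(application)* If $t$ and $u$ are SN, and $b[u/x]$ is SN for every $[x{:}a]b$ reachable from $t$ by weak head steps, then $tu$ is SN.
3. *(simulation)* If $\lfloor M\rfloor_\Gamma$ is SN, then no sequence from $\langle\Gamma,M\rangle$ has infinitely many proper steps.
4. *(comparison)* The very big tree theorem implies the big tree theorem, which implies SN.

*Proof.* (1) An infinite reduction cannot stay inside proper subterms, so it eventually contracts the head redex. The result is a reduct of a weak head reduct of $t$.

(2) Use (1) and induction on the length of the longest reduction of $t$.

(3) Induction on $M$ gives

$$\lfloor M\rfloor_{\Gamma,x:A}[\lfloor N\rfloor_\Gamma/x]=\lfloor M[\mathsf c_AN/x]\rfloor_\Gamma .$$

Hence each rule of Definition 3 becomes a nonempty reduction of the unfolding. A step in a declared type is performed in every copy of its unfolding. There is at least one copy if the declaration is a binder of $M$ or is referred. An s-step passes to a proper subterm of the unfolding, and a q-step leaves the unfolding unchanged. Reduction together with the subterm relation is well founded on SN realizers.

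(4) A β-step is a $\rightsquigarrow$-step followed by the removal of annotations. If $M$ is not a sort, induction on $M$ shows that $\tau(M)$ is reached from $M$ by at least one $\rightsquigarrow$-step and some changes of sorts. The second implication is immediate. ∎

### 3.2 Results on Approximation and Marks

We work under the assumptions of Section 2.5.

**Theorem 2 (approximation).**

1. *(substitution)* Let $\gamma$ be a well-typed substitution, with $\sigma(x)\lhd\gamma(x)$ for every $x$. If $t\lhd M$, then $t\sigma\lhd M\gamma$.
2. *(abstractions)* If $[x{:}a]b\lhd M$, then $M$ or its normal type has the form $\mathsf Qx{:}A.P$ with $b\lhd P$. In particular $M$ is not a sort.
3. *(neutral realizers)* If $xu_1\dots u_k\lhd M$, then $M$ or its normal type has the form $xR_1\dots R_k$ with $u_i\lhd R_i$.
4. *(reduction)* If $t\lhd M$ and $t\to t'$, then $t'\lhd M$.
5. *(unfolding)* The unfolding of a legal closure approximates the normal form of its term, in the normal form of its context.

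*Proof.* Clause (1) is proved by induction on the derivation.

For (2) and (3), note that the normal type of a type is a sort. So (type) can be applied at most once to a derivation whose right side is a binder or is neutral. In (3) it cannot have been applied to the function premise of (appl), because the type of a function is a product.

For (4), the only case of interest is $([x{:}a]b)u\lhd M\cdot N$, where $M:\Pi x{:}A.B$ and $u\lhd N$. By (2) there are two possibilities.

- If $M=\lambda x{:}A.P$ with $b\lhd P$, then (1) gives $b[u/x]\lhd P\{N/x\}=M\cdot N$.
- If $b\lhd B$, then (1) gives $b[u/x]\lhd B\{N/x\}$. This is the normal type of $M\cdot N$, so (type) applies.

Clause (5) follows the recursion of Definition 8, using (type) at variables. ∎

**Theorem 3 (marks).**

1. *(well-foundedness)* The relation $\succ$ is well founded on legal marked terms.
2. *(normal markings)* Each normal legal $M$ is the erasure of exactly one normal legal marked term $M^\sharp$. The mark of an argument in $M^\sharp$ is $T^\sharp$, where $T$ is the normal type of that argument.

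*Proof.* A marked step is two β-steps on the expansion. So marked reduction preserves legality and terminates, which gives (1).

Whenever $\Gamma\vdash M:A$, both $M$ and $A$ have legal markings in $\Gamma$. This is proved by induction on the derivation, using that an expansion reduces to its erasure. In the application rule we have markings $M'$, $N'$ and $\Pi x{:}A'.B'$. The term $\lambda x{:}A'.M'x$ is legal, since its product type is. So $M'@_{A'}N'$ and $B'[N'/x]$ are the required markings. The other rules are direct.

If $M$ is normal, normalizing a marking of $M$ does not change its erasure. In a normal legal marked term, each mark erases to a normal type of its argument. That type is unique, so uniqueness of the marking follows by induction on its size. ∎

### 3.3 Results on Tests and Values

We work under the assumptions of Section 2.6.

**Theorem 4 (values and interpretation).**

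1. *(values)* The sets $\mathrm{Test}(A)$ and $V(A)$ are well defined.
2. *(fitting)* There is a relation satisfying Definition 13. We fix one.
3. *(interpretation)* Definition 14 is sound. In particular $|R|_\rho\in V^-$ when the class of $R$ is odd.
4. *(substitution)* Let $\Gamma\vdash N:A$ with $N$ normal, where the sort of $A$ is visible or outside $D$. Let $P$ be normal, with normal type $T$, in $\Gamma,x{:}A,\Delta$. Let $\rho$ be an assignment for $\Gamma,\Delta\{N/x\}$, and let $\rho'=(\gamma',\nu')$ add $x\mapsto(N\gamma,|N|_\rho)$ to it. If $P$ is a type or has visible class, then
$$e(P)_{\rho'}(\pi)=e(P\{N/x\})_\rho(\pi)\qquad\text{for all }\pi\in\mathrm{Test}(T\gamma').$$
Consequently $[\![\cdot]\!]$, $|\cdot|$ and $\mathrm{in}$ commute with this substitution.

*Proof.* (1) By (V), the tests of a type of mixed sort involve only domains of mixed or invisible sort. If the recursion on these types were not well founded, there would be an infinite sequence of normal types of mixed sorts with these properties:

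- each is a product $\Pi y{:}A_1.A_2$, where $A_2$ has its sort in $D$;
- it is followed by $A_1$ or by some $A_2\{N/y\}$;
- the first alternative occurs infinitely often.

The sorts run backwards along edges of $G_C$, so they eventually stay in one component $E$. This component contains a negative edge and consists of mixed sorts. Since $C$ is not dangerous, $Q(E)=\emptyset$.

Define $m(\Pi y{:}A_1.A_2)=1+m(A_1)+m(A_2)$ when the product has its sort in $E$, and $m=0$ on all other normal types. A domain step inside $E$ decreases $m$. In a codomain step inside $E$, the class of $y$ is outside $D(E)$, because $Q(E)=\emptyset$. By (H), $y$ is then the head of no type with sort in $E$. Hence $m(A_2\{N/y\})=m(A_2)$, and this step decreases $m$ too. This is a contradiction.

So $W$ is defined. It determines $V^+$ and $V^-$, and then all the remaining tests.

(2) At invisible sorts, fitting means just $t\lhd N$. At mixed sorts we use the recursion of (1). By (V), Definition 13 expresses fitting at even sorts as an antitone function of fitting at odd sorts, and conversely. The composite of the two functions is monotone, so it has a fixed point.

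(3) Write $(\rho,\pi)\approx_n(\rho',\pi')$ if the two pairs differ only in values from $V^+$, and corresponding values are $\approx_n$-related. By induction on the size of $M^\sharp$, we define $e(M)$ and prove:

> (S) For each $k$ there is $n$ such that $e(M)_\rho(\pi)=e(M)_{\rho'}(\pi')$ whenever $(\rho,\pi)\approx_n(\rho',\pi')$ and all their values from $V^-$ lie in $X_k$.

Suppose that (S) holds for $R$, and take $k,n,\rho,\rho'$ as there.

- If the class of $R$ is odd, its tests contain no values from $V^-$. So $|R|_\rho=|R|_{\rho'}\in X_{n+1}$. This proves membership in $V^-$, since an assignment has finitely many values.
- If the class is even, then $|R|_\rho\approx_k|R|_{\rho'}$.
- Otherwise $|R|_\rho=|R|_{\rho'}$.

Let $M=xR_1\dots R_l$. The induction hypothesis covers the $R_i$ and their normal types. For large $n$, the two sequences passed to the value of $x$ therefore differ only in $\approx_k$-related values from $V^+$. Their values from $V^-$ lie in some $X_j$, where $j$ depends only on $M$ and $k$.

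If $\nu(x)\in X_k$, it does not distinguish the two sequences. If $\nu(x)$ is in $W$ or $V^+$, then either both sequences lie outside its domain or they are equal. Taking $n\ge j$ settles the case $\nu(x)\in V^+$.

For an abstraction, apply the induction hypothesis to the domain and the body.

For a product $\Pi x{:}A.B$ with sort in $C$, if the sort of $B$ is outside $C$, then the result depends only on $\gamma$ and $[\![A]\!]_\rho$. Otherwise the sort of $A$ is in $Q(C)$ or outside $D$, so it is not odd. The quantified value is then not in $V^-$, and the induction hypothesis applies to $B$ with the same $k$.

(4) We use induction on $P^\sharp[N^\sharp/x]$ along $\succ$. If $P$ is a sort, a product, or neutral with a head other than $x$, the claim follows from the induction hypothesis for its subterms and marks. The same holds for an abstraction. There the existence of a test puts the class of the body in $D$, so that class is visible by (V).

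Let $P=xR_1\dots R_k$. Since $T\gamma'$ has a test, the class of $P$ is in $D$, and so is that of $x$. The class of $x$ is therefore visible. By (V), all partial applications of $x$ in $P$ have visible classes, and the class of each $R_i$ is visible or outside $D$.

Put $R_i'=R_i\{N/x\}$ and $\alpha_i=\mathrm{in}_\rho(R_i')$. By induction, $\alpha_i=\mathrm{in}_{\rho'}(R_i)$. The sequence $\alpha_1\dots\alpha_k\pi$ is a test of $A\gamma$, so

$$e(P)_{\rho'}(\pi)=e(N)_\rho(\alpha_1\dots\alpha_k\pi).$$

Put $N_0=N$ and $N_i=N_{i-1}\cdot R_i'$, so that $N_k=P\{N/x\}$. It remains to show that

$$e(N_{i-1})_\rho(\alpha_i\dots\alpha_k\pi)=e(N_i)_\rho(\alpha_{i+1}\dots\alpha_k\pi).$$

If $N_{i-1}$ is neutral, this is the definition of $e$. If $N_{i-1}=\lambda y{:}A'.P'$, then $A'$ is the normal type of $R_i'$, so $\alpha_i$ meets the side conditions of the abstraction clause. The equation is then the induction hypothesis for $P'$, $y$ and $R_i'$. That hypothesis applies because $P'^\sharp[R_i'^\sharp/y]$ is a proper reduct of a subterm of $P^\sharp[N^\sharp/x]$. ∎

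### 3.4 Results on Very Big Trees

Call a sort $s$ *applicative* if $tu$ is SN whenever $t$ and $u$ are closed and SN, $t\lhd M$ and $u\lhd N$ over $\Omega$, $MN$ is legal, and $M$ has class $s$.

We prove that every sort is applicative, one component at a time. As in van Daalen's normalization proofs [vD80], the induction runs over a term already known to be SN. This disposes of its redexes whatever their classes are.

**Theorem 5 (reducibility).** Make the assumptions of Section 2.6.

1. *(fundamental lemma)* Fix a stage whose low sorts are applicative. Let $t$ be SN, let $\Gamma\vdash t\lhd M$, and let $(\rho,\sigma)$ be a valuation for $\Gamma$. Then:
   - (a) $t\sigma$ is SN;
   - (b) if $M$ is a type, then $t\sigma\models[\![M]\!]_\rho$;
   - (c) if $M$ has normal type $T$, then $t\sigma\models[\![T]\!]_\rho$ and $t\sigma$ fits $(M\gamma,|M|_\rho)$.
2. *(application)* Every sort is applicative.
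3. *(normalization)* Every realizer that approximates a term is SN.

*Proof.* (1) We use induction on $t$ along reduction and subterms, and then on the derivation. In every case $t\sigma\lhd M\gamma$ by Theorem 2(1).

*The last rule is (type).* Then $t\lhd T$, and the induction hypothesis gives (a) and $t\sigma\models[\![T]\!]_\rho$. If $M$ is a type, then $T$ is a sort. By Theorem 2(2) and 2(4), $t\sigma$ then reaches no abstraction, and (b) holds vacuously.

For fitting, let $u_1,\dots,u_k$ match a test of $T\gamma$. If $[y{:}a]b\lhd\Pi y{:}A.B$ and $u\lhd N:A$, then $b[u/y]\lhd B\{N/y\}$, by Theorem 2(1) and 2(2). So a weak head reduction of $(t\sigma)u_1\dots u_k$ that consumes all the $u_i$ arrives at a realizer approximating a sort. It therefore reaches no abstraction.

In the remaining cases the last rule is not (type).

*$t$ has a weak head redex.* The induction hypothesis applies to the immediate subterms of $t$. By Theorem 2(4) it also applies, with the same $M$, to its weak head reducts. The weak head reducts of $t\sigma$ are the instances of those of $t$. Theorem 1(1) gives (a), and (b) and (c) are inherited from the reducts.

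*The head of $t$ is $\bullet$ or a variable of inactive class.* Then $t\sigma$ is $\bullet$ applied to SN arguments, and all three claims follow.

*$t=xu_1\dots u_k$, where $x$ has active class.* By Theorem 2(3) and the form of the last rule, $M=xR_1\dots R_k$ with $u_i\lhd R_i$. By induction, each $u_i\sigma$ meets the matching conditions for $\mathrm{in}_\rho(R_i)$.

If $\pi\in\mathrm{Test}(T\gamma)$, then $\mathrm{in}_\rho(R_1)\dots\mathrm{in}_\rho(R_k)\pi$ is a test of the type of $\gamma(x)$. Since $\sigma(x)$ fits $(\gamma(x),\nu(x))$, we obtain the fitting claim of (c). Taking $\pi=\epsilon$ gives (b) when the sort of $M$ is in $C$, and otherwise (b) is trivial.

It remains to show that $t\sigma\Vdash[\![T]\!]_\rho$. For $k=0$ this is part of Definition 15. Otherwise write $t=t_0u_k$, and let $\Pi y{:}A.B$ be the normal type of $xR_1\dots R_{k-1}$. The sort of this product is active.

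- If it is low, then $t\sigma$ is SN because low sorts are applicative. Moreover $[\![T]\!]_\rho=\Lambda$.
- If it is in $C$, then $t_0\sigma\Vdash[\![\Pi y{:}A.B]\!]_\rho$ by induction. Theorem 1(2) gives $t\sigma\Vdash[\![B]\!]_{\rho,y\mapsto(R_k\gamma,|R_k|_\rho)}$. This set equals $[\![T]\!]_\rho$. Indeed, both sets are $\Lambda$ if the sort of $B$ is outside $C$. Otherwise the sort of $A$ is in $Q(C)$ or outside $D$, and Theorem 4(4) applies.

*$t=[x{:}a]b$ and $M=\mathsf Qx{:}A.P$.* By induction and an inert extension, $a\sigma$ and $b\sigma[\bullet/x]$ are SN, which gives (a).

The other claims are trivial unless $M$ is a product with sort in $C$, or an abstraction whose class is in $C$ or visible. In those cases $x$ has active class. So every $u\Vdash[\![A]\!]_\rho$ fitting some $(N,v)$, with $N:A\gamma$, extends the valuation, and the induction hypothesis applies to $b$.

If $M$ is a product, claims (a) and (b) for $b$ give (b) for $t$. Claim (c) follows, because $T$ is a sort and its only possible test is $\epsilon$.

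If $M$ is an abstraction, claims (a) and (c) for $b$ give $t\sigma\models[\![T]\!]_\rho$. For fitting we may assume that the class of $M$ is visible. Let $u,\vec u$ match a test $(N,v,L)\pi$. If $L\neq[\![A]\!]_\rho$, then $|M|_\rho$ returns $\Lambda$. Otherwise $u$ extends the valuation. The class of $P$ is visible by (V), so the fitting claim for $b$ gives

$$b\sigma[u/x]\,\vec u\models e(P)_{\rho,x\mapsto(N,v)}(\pi),$$

as required.

(2) We use induction over the finite acyclic graph of components. Consider the stage of $C_0$, and let $t,u,M,N$ be as in the definition of applicativity, where $M:\Pi x{:}A.B$ has its class in $C_0$. On a large enough prefix of $\Omega$, take the inert valuation in which $\gamma$ is the identity.

By Theorem 1(2), it suffices to show that $b[u/x]$ is SN for each $[x{:}a]b$ reachable from $t$ by weak head steps.

If $C_0$ is recursive, clause (1) gives $t\Vdash[\![\Pi x{:}A.B]\!]$ and $u\Vdash[\![A]\!]$, and $u$ fits $(N,|N|)$. The product clause of Definition 14 gives the claim.

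Otherwise $C=\emptyset$ and the sort of $A$ is low, so $u$ and $N$ extend the valuation to $x$. By Theorem 2(2) and 2(4), the SN realizer $b$ approximates a term in the extended context. Claim (a) of clause (1) applies.

(3) We show by induction on $t$ that replacing all its free variables by $\bullet$ gives an SN realizer. Only application needs an argument. There we map the context into $\Omega$ and use Theorem 2(1) and clause (2). Finally, a realizer with an SN instance is SN. ∎

**Theorem 6 (very big tree theorem).** Every strongly normalizing functional pure type system with no dangerous recursive component satisfies the very big tree theorem.

*Proof.* A legal closure is legal in a subsystem with finitely many sorts. The subsystem is functional and SN. It has no dangerous recursive component, since the paths and rules witnessing one would witness one in the whole system. Now apply Theorems 2(5), 5(3) and 1(3). ∎

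### 3.5 Results on Dangerous Components

The next theorem plays the role of the graph exclusion in [OAI26]. Its last step is the usual paradox of well-founded structures, as in Girard's argument [Coq86].

**Theorem 7 (exclusion).** A functional system with a component $C$ that is both logical and dangerous is not SN.

*Proof.* We work over a context that provides a type $O_s:s$ and a variable $o_s:O_s$ for each of the finitely many sorts needed. We omit subscripts that are determined by a rule.

*Step 1: a calculus of proofs.* Call $s$ an *answer sort* if there is a rule $(s_1,s,s_3)$ with $s_1,s_3\in C$. Let $s$ and $t$ be answer sorts, with rules $(s_1,s,s_3)$ and $(t_1,t,t_3)$. Every $p:O_s$ is a proper subterm of a term $J[p]:O_t$, built as follows.

Start from $\lambda z{:}O.p$, which has class $s_3$, and follow a path to $t_1$. Let $N:A$ be the current term. At a positive edge, replace it by $\lambda z{:}O.N$. At a negative edge, replace it by $\lambda z{:}O.(\lambda y{:}A.o)N$. Finish with $(\lambda y{:}A.o_t)N$.

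Extend the raw syntax by constants $\bot_s$ and a constructor $\Rightarrow$, which erase to $O_s$ and $\to$. Consider natural deduction for $\Rightarrow$ and $\Pi$ on these expressions, with β-conversion and with the rule that infers $\bot_t$ from $\bot_s$. The proof term of the last rule is $j(p)$, which erases to $J[p]$.

By confluence, $\bot_s$, implications and products are pairwise inconvertible, and the two connectives are injective. So weak head reduction preserves proofs. A proof of $\bot_s$ without hypotheses is therefore either of the form $j(q)$, with $q$ another such proof, or it has a weak head redex. Its erasure thus starts an infinite sequence of β-steps and subterm steps, and is not SN.

It suffices to build such a proof with a legal erasure. From now on $H\vdash\varphi$ refers to proofs with legal erasures, and we omit the subscript of $\bot$.

*Step 2: classical logic.* A *formula* is an expression that erases to a type with sort in $C$. We *transport* a formula along a path in $C$, replacing $\varphi$ by $O\to\varphi$ at a positive edge and by $\varphi\Rightarrow\bot$ at a negative edge. Simultaneous induction on paths shows, for $p$ odd and $q$ even:

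- $\varphi,p(\varphi)\vdash\bot$ and $\varphi\vdash q(\varphi)$;
- if $H,\varphi\vdash\bot$, then $H\vdash p(\varphi)$ and $H,q(\varphi)\vdash\bot$.

Since $C$ has an odd closed path, we can fix an odd path between any two of its sorts. Let $\neg\varphi$ be the transport along the fixed path from the sort of $\varphi$ to itself. Let $[\varphi]_s$ be the transport of $\neg\varphi$ along the fixed path to $s$. Write $H\vdash_c\varphi$ for $H,\neg\varphi\vdash\bot$. By the facts above, this is equivalent to $H\vdash[\varphi]_s$.

Using a rule $(s_1,s_2,s_3)$ inside $C$, define $\varphi\supset\psi$ as $[\varphi]_{s_1}\Rightarrow[\psi]_{s_2}$. For $A$ with sort in $Q(C)$, define $\forall x{:}A.\varphi$ as $\Pi x{:}A.[\varphi]_{s_2}$, using a rule that witnesses membership in $Q(C)$.

The facts above give the axiom, cut, the rules of negation, and proof by contradiction for $\vdash_c$. The equivalence with $H\vdash[\varphi]_s$ gives the rules for $\supset$ and $\forall$. So we may reason classically, defining the other connectives as usual. All constructions here and below commute with substitution.

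*Step 3: predicates.* For $d\in D(C)$, a positive path gives a type $\mathrm{Prop}_d=O\to\dots\to O\to c$ of sort $d$, with $c\in C$. A formula $\varphi$ is stored in it as $\lambda\vec z.[\varphi]_c$, and is read back by applying the variables $o$.

We transport a type along a path in $G_C$, replacing $A$ by $O\to A$ at a positive edge, and by $A\to\mathrm{Prop}_{s_2}$ at the negative edge of a rule $(s_1,s_2,s_3)$. Then:

- For $p$ odd, there are a formula $a\in y$, with $a:A$ and $y:p(A)$, and terms $\{x\mid\varphi\}:p(A)$, such that $a\in\{x\mid\varphi\}\leftrightarrow\varphi(a)$.
- For $q$ even, there are a term $i(a):q(A)$ and formulas $\varphi^*(y)$, such that $\varphi^*(i(a))\leftrightarrow\varphi(a)$.

Again we use induction on paths. The empty path is trivial, and a positive edge only adds a vacuous abstraction. For a negative edge after an even path, let $a\in y$ read back $y\,i(a)$, and let $\{x\mid\varphi\}$ be the function that stores $\varphi^*(z)$ at $z$. For a negative edge after an odd path, let $i(a)$ be the function that stores $a\in z$ at $z$, and let $\varphi^*(y)$ read back $y\,\{x\mid\varphi\}$.

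*Step 4: covers.* Let $E$ witness that $C$ is dangerous, and let $Z$ be a type with sort in $E$. We may be unable to quantify over $Z$, so we enlarge it.

From the sort of $Z$, choose an even path $q$ to $Q(C)$. Choose also a closed path in $E$ made of two odd paths $r_1,r_2$, which exists because $E$ contains a negative edge. The *cover* of $Z$ is $\hat Z=r_2(r_1(Z))$. For $z:q(Z)$ put

$$f(z)=\{y:r_1(Z)\mid(\,\cdot\in y)^*(z)\}:\hat Z .$$

The *points* of $\hat Z$ are the terms $f(N)$. We quantify over points by quantifying over $z:q(Z)$.

Each $a:Z$ gives a point $\hat a=f(i(a))$. Each formula $\varphi(x)$ on $Z$ gives the formula $\hat\varphi(w)=(\{x\mid\varphi\}\in w)$ on $\hat Z$, and $\hat\varphi(\hat a)\leftrightarrow\varphi(a)$.

An odd path to $Q(C)$ also lets us quantify over predicates on $\hat Z$, with full comprehension. So Leibniz equality and inductive definitions are available on points.

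*Step 5: relations.* Let $B$ be a transport of a cover along a path in $E$ with at least three negative edges. We claim that $B$ codes binary relations on points. That is, there are a formula $t(a,b)$, for $t:B$, and terms $\mathrm{code}(R):B$, such that $\mathrm{code}(R)(a,b)\leftrightarrow R(a,b)$.

Split off two final segments of the path, each with one negative edge. The initial segment codes sets of points. If it is odd, this is Step 3. If it is even, split it into two odd paths and code $\varphi$ by $\{y\mid\forall a.\ \varphi(a)\supset a\in y\}$. Membership of $a$ in a code $z$ is then $\neg(\{x\mid x\neq a\}\in z)$.

Write $\equiv$ for extensional equality of coded sets. In the next segment, form the Kuratowski pair $(a,b)=\{y\mid y\equiv\{a\}\vee y\equiv\{a,b\}\}$. A pair is determined by the sets $\{a',b'\}$ that it contains. So, in the last segment, we may let $t(a,b)$ be $(a,b)\in t$ and put

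$$\mathrm{code}(R)=\{z\mid\exists a,b.\ R(a,b)\wedge\forall a',b'.\ (\{a',b'\}\in z\leftrightarrow\{a',b'\}\in(a,b))\}.$$

By Step 4, the points of $\hat B$ code relations too, and we can quantify over them.

*Step 6: packages.* Since $Q(E)\neq\emptyset$, there are a rule $(d,e_2,e_3)$ with $e_2,e_3\in E$ and a type $K=O\to\dots\to O\to e$ of sort $d$, with $e\in E$. In $E$, choose a path $r$ from $e_3$ to $e$ and a path $r'$ from $e$ whose concatenation is odd. For a type $Y:e$ define three types.

- $\mathrm{Car}(Y)$ is the cover of $r'(Y)$.
- $\mathrm{Rel}(Y)$ is a cover that codes relations on $\mathrm{Car}(Y)$, as in Step 5. We choose its sort so that it has an odd path to $e_2$ in $E$.
- $T(Y)$ is the transport of $\mathrm{Rel}(Y)$ along that odd path.

These choices are possible because $E$ contains a negative edge. Put $U=\Pi Y_0{:}K.\,T(Y_0\,\vec o\,)$, which has sort $e_3$, and $A=r(U)$. Then $\mathrm{Car}(A)$ is the cover of an odd transport of $U$.

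For $t:\mathrm{Rel}(Y)$, let $\mathrm{pack}(Y,t)$ be the point of $\mathrm{Car}(A)$ given by $\{u:U\mid t\in u(\lambda\vec z.Y)\}$. For a formula $\psi(Y,t)$, put $u_\psi=\lambda Y_0.\{t\mid\psi(Y_0\,\vec o,t)\}$. Let $\psi^\dagger$ be the formula on $\mathrm{Car}(A)$ that Step 4 associates with $u_\psi\in\cdot\,$. Steps 3 and 4 give

$$\psi^\dagger(\mathrm{pack}(A,t))\leftrightarrow\psi(A,t).$$

*Step 7: the contradiction.* Write $a<_tb$ for $t(a,b)\wedge a\neq b$, and call $a$ a *root* of $t$ if $t(a,a)$. Let $t{\downarrow}b$ code the relation that has the same $<$ as $t$ and whose roots are the $a<_tb$. Define $w'\prec w$ as $\psi^\dagger(w)$, where

$$\psi(Y,t)=\exists b.\ t(b,b)\wedge w'=\mathrm{pack}(Y,t{\downarrow}b).$$

So the $\prec$-predecessors of $\mathrm{pack}(A,t)$ are the points $\mathrm{pack}(A,t{\downarrow}b)$, for $b$ a root of $t$. Let $\mathrm{wf}$ be accessibility for $\prec$ on points.

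Call $t$ *standard* if $a<_tb\leftrightarrow(a\prec b\wedge\mathrm{wf}\,b)$ for all points $a,b$. Say that $t$ *represents* $w$ if it is standard and its roots are the predecessors of $w$. If $t$ is standard and $b$ is accessible, then $t{\downarrow}b$ represents $b$.

For accessible $w$, and every $t$ representing $w$, we prove two claims by induction on $w$.

- *$\mathrm{pack}(A,t)$ is accessible.* Its predecessors are the points $\mathrm{pack}(A,t{\downarrow}b)$ with $b\prec w$, and these are accessible by induction.
- *$\mathrm{pack}(A,t)\not\prec w$.* Otherwise $b=\mathrm{pack}(A,t)$ is a root of $t$. Then $\mathrm{pack}(A,t{\downarrow}b)\prec b$, contrary to the induction hypothesis at $b$.

Let $t_0$ code the relation $(a\prec b\wedge\mathrm{wf}\,b)\vee(a=b\wedge\mathrm{wf}\,a)$. No accessible point precedes itself, so $t_0$ is standard, and its roots are the accessible points. By the first claim, all predecessors of $w_0=\mathrm{pack}(A,t_0)$ are accessible. So $w_0$ is accessible and is a root of $t_0$. Hence $\mathrm{pack}(A,t_0{\downarrow}w_0)\prec w_0$, contrary to the second claim. This is the required proof of $\bot$. ∎

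*Proof of Theorem A.* If the system is SN, then by Theorem 7 none of its recursive components is dangerous. Theorem 6 gives the very big tree theorem, and Theorem 1(4) gives the other implications. ∎

**Corollary 8 (instances).** The very big tree theorem holds in the following systems.

1. Every SN functional system that has the rule $(s,s,s)$ whenever $s$ is the third sort of a rule, and every subsystem of such a system.
2. In particular, the systems of the λ-cube, and the Calculus of Constructions with an infinite non-cumulative predicative hierarchy.
3. The system with sorts $\mathsf{rk}_n$, axioms $\mathsf{rk}_n:\mathsf{rk}_0$ and rules $(\mathsf{rk}_m,\mathsf{rk}_n,\mathsf{rk}_{\max(m+1,n)})$.

*Proof.* In (1), every recursive component is logical. The systems of (2) are SN because they embed in Luo's ECC [Luo90]. The system of (3) is SN by [SK26], and it has no recursive component. ∎

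### 3.6 Results on λN

The two clauses of the next theorem prove Theorem B.

**Theorem 9 (the counterexample).**

1. *(normalization)* λN is strongly normalizing.
2. *(infinite big tree)* Some legal closure of λN starts an infinite sequence of r-, s- and t-steps.

*Proof of (1).* The types of sort $\square$, called *kinds*, are the types of System F over the constant $*$. The terms of class $\square$ are called *constructors*.

The *skeleton* of a constructor replaces each product $\Pi y{:}A.B$ with $B:o$ by $\neg A$, and each $\Pi X{:}K.A$ of sort $*$ by $\forall_K(\lambda X{:}K.A)$. It is a term of System F with the constants $\neg$ and $\forall$, so it has a normal form [GLT89].

Skeletons commute with the substitution of constructors and kinds, and ignore all other substitutions. So convertible types of sort $*$ have the same normal skeleton. This skeleton is a chain of negations and quantifiers that ends in a single atom $X\vec R$.

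We interpret types by saturated sets of raw terms, as in [Bar92]. Let $\mathcal N$ be the set of SN raw terms, and let $\xi$ assign a saturated set to each kind variable and each constructor variable. Sorts, and types of sort $o$, are interpreted by $\mathcal N$. For kinds and for types of sort $o'$, put

$$I(k)=\xi(k),\qquad I(\Pi k{:}\square.K)=\mathcal N\to\bigcap_{\mathcal X}I(K)_{k\mapsto\mathcal X},$$

and $I(\Pi x{:}A.B)=I(A)\to I(B)$ for the other products. Types of sort $*$ are interpreted through their normal skeletons:

$$I(X\vec R)=\xi(X),\qquad I(\neg A)=I(A)\to\mathcal N,\qquad I(\forall X{:}K.A)=I(K)\to\bigcap_{\mathcal X}I(A)_{X\mapsto\mathcal X}.$$

This interpretation respects conversion. The usual induction on derivations shows that a substitution respecting the context sends a term of type $T$ into $I(T)$. The only case that differs from System F is the elimination of $\forall$, which needs

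$$\bigcap_{\mathcal X}I(A)_{X\mapsto\mathcal X}\subseteq I(A[N/X]).$$

If $X$ is not the head of the atom of $A$, then substitution preserves the chain and the head, so the two sides are equal. Otherwise the atom is replaced by a formula whose interpretation lies between the least saturated set and $\mathcal N$. Choose $\mathcal X$ to be the least saturated set if the chain has an even number of negations, and $\mathcal N$ if that number is odd. The inclusion follows by monotonicity. The identity substitution now gives SN. ∎

*Proof of (2).* We work in the context

$$\bot:o,\qquad g:\Pi X{:}{*}.\neg X,\qquad P:*,\qquad k_0:P,$$

where $\neg A$ now abbreviates $A\to\bot$. For $u:\neg A$ define

$$A^u=\Pi y{:}A.\,(\lambda z{:}\bot.\bot)(u\,y).$$

This is a type of sort $*$, convertible to $\neg A$. The rule $(o,o',o')$ makes its redex legal.

*A conjunction made of type steps.* For $u:\neg A$ and $v:\neg B$, put

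$$
\begin{aligned}
A\,\&\,B&=\Pi b{:}{*}\to{*}\to{*}.\ \neg\neg\,(b\,(\neg A)\,(\neg B)),\\
\mathrm{pair}(u,v)&=\lambda b.\lambda k.\ g\ (\neg(b\,(\neg A)(\neg B)))\ (\lambda x{:}\,b\,A^uB^v.\ k\,x),\\
\mathrm{fst}(s)&=\lambda a{:}A.\ s\ (\lambda Y.\lambda Z.Y)\ (\lambda x{:}\neg A.\ x\,a),
\end{aligned}
$$

and define $\mathrm{snd}$ symmetrically. Then $\mathrm{pair}(u,v):A\,\&\,B$. For $s:A\,\&\,B$ we have $\mathrm{fst}(s):\neg A$ and $\mathrm{snd}(s):\neg B$.

Reduction alone does not recover $u$ from a pair, but the big tree does:

$$\mathrm{fst}(\mathrm{pair}(u,v))\,a\ \to_r^+\ g\,(\dots)\,(\lambda x{:}A^u.\,x\,a)\ \to_s^+\ x\,a\ \to_t\ (\lambda z{:}\bot.\bot)(u\,a)\ \to_s\ u\,a.\tag{$\dagger$}$$

In the same way, $\mathrm{snd}(\mathrm{pair}(u,v))\,a$ leads to $v\,a$.

*A translation of $\lambda U^-$.* Leave kinds unchanged, and translate constructors homomorphically except for

$$(\varphi\to\psi)^\circ=\varphi^\circ\,\&\,\neg\psi^\circ,\qquad(\Pi X{:}K.\varphi)^\circ=\neg\,\Pi X{:}K.\neg\varphi^\circ .$$

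Proofs do not occur in the constructors of $\lambda U^-$, so this is well defined. It preserves typing, substitution and conversion. A proof $p:\varphi$ is translated to $p^\circ:\neg\varphi^\circ$ by $u^\circ=u$ and

$$
\begin{aligned}
(\lambda u.p)^\circ&=\lambda s.\ \mathrm{snd}(s)\,(p^\circ[\mathrm{fst}(s)/u]),&
(p\,q)^\circ&=\lambda k.\ p^\circ\,\mathrm{pair}(q^\circ,\lambda r.\,r\,k),\\
(\lambda X.p)^\circ&=\lambda s.\ s\,(\lambda X.p^\circ),&
(p\,N)^\circ&=\lambda k.\ p^\circ\,(\lambda f.\,f\,N^\circ k).
\end{aligned}
$$

The system $\lambda U^-$ has a closed proof $h$ of $\Pi X{:}{*}.X$ [Hur95]. The term $(hP)^\circ k_0$ is therefore legal in λN. We show that its big tree has an infinite branch.

*The machine.* Run the weak head machine on $hP$. A state consists of a proof and a stack of arguments. An application pushes its argument, and an abstraction pops one and substitutes it.

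The machine never stops. Its proof has no free proof variable, and an abstraction cannot meet an empty stack, because $P$ is not convertible to a product.

*The simulation.* A *version* of a proof is a term built by the clauses of the translation, with the added freedom to replace a version $t$ by $\mathrm{fst}(\mathrm{pair}(t,t'))$ at any point. Versions are closed under substituting versions for proof variables, and translated constructors for constructor variables.

Versions of stacks are defined as follows, where $k$ is a version of the rest of the stack.

- The empty stack has the version $k_0$.
- With a proof $q$ on top, the versions are $\mathrm{pair}(t,\lambda r.rk)$, for $t$ a version of $q$.
- With a constructor $N$ on top, they are $\lambda f.fN^\circ k$.

Let $t$ and $k$ be versions of the two parts of a state. We claim that a nonempty sequence of steps leads from $t\,k$ to $t'k'$, where $t'$ and $k'$ are versions of the parts of the next state.

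First use $(\dagger)$ to remove the outer occurrences of $\mathrm{fst}(\mathrm{pair}(\cdot,\cdot))$ from $t$. There are then three cases.

- A push is one β-step.
- Popping a constructor takes three β-steps.
- To pop a proof, let $k=\mathrm{pair}(t_q,\lambda r.rk')$, let $t_p$ be the version of the body of the abstraction, and put $t'=t_p[\mathrm{fst}(k)/u]$. One β-step gives $\mathrm{snd}(k)\,t'$. By $(\dagger)$ this leads to $(\lambda r.rk')\,t'$, and one more β-step gives $t'k'$. The term $t'$ is a version of the next proof, because $\mathrm{fst}(k)$ is a version of $q$.

The infinite run thus gives an infinite branch. ∎

## 4 Conclusion and Future Work

Guidi's very big tree theorem does not depend on a simply typed skeleton. It holds in every strongly normalizing functional pure type system whose recursive components are logical, and more generally in every such system without a dangerous recursive component. Yet even the plain big tree theorem is strictly stronger than strong normalization: in λN, type steps implement a connective that β-reduction lacks.

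Our results do not classify all systems. A normalizing system may have a dangerous recursive component that is not logical, either because it has no odd closed path or because it contains no whole rule. Theorem B shows that the second situation can produce infinite big trees. We do not know whether the first can.

We have not treated non-functional or cumulative systems. Nor have we treated the abbreviations and the unbounded degrees of λδ, so our theorem does not contain Guidi's. Unlike his proofs, ours are not machine-checked.
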